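# The Price of a Prior in Regularized Maximum Entropy Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dudík, Phillips and Schapire proved a guarantee for $\ell_1$-regularized maximum entropy (maxent) density estimation with binary features that depends on the VC-dimension $d$ of the features and not on their number $n$. Their objective can be read as coming from a prior, and we determine how far the guarantee can be strengthened in this direction. We ask for the least regularization parameter such that some prior over Gibbs distributions has marginal likelihood, on every sample of size $m$, within a fixed constant factor of the best regularized likelihood. For $3\le d\le m$, $n\ge 2^d$ and comparison weights of $\ell_1$-norm at most $m/d$, the worst-case answer is of order
$$\min\Big\{1,\ \sqrt{\frac dm}+\frac dm\ln\Big(2+\frac{\ln n}{d}\Big)\Big\}.$$
The term involving $n$ disappears for predictors that need not come from a prior. We also construct, for each $m$, features of VC-dimension at most three on which posterior sampling fails for every prior, given independent samples from a suitable target, although regularized maxent succeeds.

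## 1 Introduction

Regularized maxent estimates a distribution on a finite space by the Gibbs distribution that minimizes the empirical log loss plus $\beta\|\lambda\|_1$, where $\lambda$ is the vector of feature weights. Dudík, Phillips and Schapire [6] showed that, with high probability over $m$ independent samples, its true log loss exceeds that of any Gibbs distribution with weights $\lambda$ by at most $2\beta\|\lambda\|_1$. For $n$ bounded features, $\beta$ can be of order $\sqrt{(\ln n)/m}$ (their Corollary 1). For binary features of VC-dimension $d$, it can be of order $\sqrt{d/m}$ up to a logarithm of $m$, however large $n$ is (their Corollary 2).

They also note that the penalty corresponds to a Laplace prior. This suggests a stronger guarantee, namely that the regularized loss is actually achieved, on every sample, by Bayesian prediction with a suitable prior. Such a statement needs no independence assumption and makes the regularized loss a description length. For independent samples it gives back, in expectation, a bound of the original form. Barron, Huang, Li and Luo [2] obtained a strengthening of this kind with $\beta$ of order $\sqrt{(\ln n)/m}$, matching Corollary 1; see also [4]. Our subject is Corollary 2.

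We show that Corollary 2 cannot be strengthened in this way, and we determine by how much it misses. In the parameter range given in the abstract, and up to the trivial cap $\beta\le1$, every prior must in the worst case pay an additional term of order $(d/m)\ln(2+(\ln n)/d)$, and some prior pays no more. The lower bound allows the prior to depend on the features and on $m$, and to use arbitrarily large weights. The upper bound reduces the dependence on $n$ from $\sqrt{\ln n}$ to $\ln\ln n$.

The same construction gives a lower bound in the original setting of [6]. For each $m$ there are features of VC-dimension at most three such that, for every prior, there is a target on which a posterior draw has excess true log loss bounded away from zero. The target is not assumed to be a Gibbs distribution. So Corollary 2 holds for the mode of a Laplace posterior, but not for a draw from any posterior.

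Several earlier results are related. For a fixed exponential family and growing $m$, mixtures are asymptotically minimax under regularity conditions [14], whereas our family depends on $m$. Grünwald and Langford [8] showed that Bayesian methods with particular priors can fail under misspecification. Ryabko [13] gave a class of stochastic processes for which every mixture is suboptimal. For classification, Livni and Moran [11] proved that PAC-Bayes bounds cannot explain the learnability of thresholds, and doubly logarithmic lower bounds are known for the information revealed by proper consistent learners [3, 12]. Log loss presents a different obstacle, because a prior can recover the cost of describing a sample point by placing a large weight on it. Our upper bound exploits this, and our lower bound must prevent it. Grünwald and Mehta [9] bounded the regret of normalized maximum likelihood, which need not be a mixture, by Rademacher complexity when the losses are bounded.

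Section 3 proves the lower bounds. Section 4 constructs the matching prior from random runs of a sequential-update algorithm. It combines the Frank–Wolfe iteration [7] with classical chaining, and we make no claim about its computational efficiency. Section 5 treats predictors without a prior and puts the bounds together.

## 2 Maximum Entropy with a Prior

Let $X$ be a finite set with uniform distribution $u$, and let $\mathcal F=\{f_1,\dots,f_n\}$ be features $X\to\{0,1\}$ of VC-dimension at most $d$, where $d\ge1$. We write $p[g]$ for the expectation of $g$ under $p$. The Gibbs distribution with weights $\lambda\in\mathbb R^n$ is
$$q_\lambda=\xi_\lambda u,\qquad \xi_\lambda=e^{\lambda\cdot f}/Z_\lambda,\qquad Z_\lambda=u[e^{\lambda\cdot f}].$$
Its log loss under $p$ is $L_p(\lambda)=-p[\ln q_\lambda]$. A sample $x=(x_1,\dots,x_m)$ has empirical distribution $\tilde\pi$, and we abbreviate $L_{\tilde\pi}$ to $L$. We put
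$$\Delta(p,p')=\max_j|p[f_j]-p'[f_j]|,\qquad \gamma=\frac dm,\qquad \Lambda=\ln\Big(2+\frac{\ln n}d\Big).$$
All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

We use three elementary facts. The function $L$ is convex, with gradient $q_\lambda[f]-\tilde\pi[f]$. Next, $\xi_\lambda\le e^{\|\lambda\|_1}$, so $L(\lambda)\ge L(0)-\|\lambda\|_1$. Finally, as in Lemma 1 of [6],
$$|L_p(\lambda)-L_{p'}(\lambda)|\le\|\lambda\|_1\Delta(p,p').\tag{1}$$

A *predictor* is a distribution $Q$ on $X^m$. Predicting each point from its predecessors by conditioning $Q$ incurs total log loss $-\ln Q(x)$. The *regret* of $Q$ to $\lambda$ on the sample $x$ is
$$R(Q,\lambda)=-\ln Q(x)-mL(\lambda).$$
A *prior* is any probability measure $w$ on $\mathbb R^n$, and its *mixture* is the predictor $Q_w(x)=\int\prod_tq_\lambda(x_t)\,dw(\lambda)$.

We say that $Q$ *attains* $\beta$ if, for every sample and every $\lambda$ with $\|\lambda\|_1\le m/d$,
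$$-\frac1m\ln Q(x)\le L(\lambda)+\beta\|\lambda\|_1+\frac1{4m}.\tag{2}$$
The right side is the regularized loss of [6], plus a quarter of a nat for the whole sample. If the sample is drawn independently from $\pi$, then Eq. (2) and Jensen's inequality show that $\frac1m\sum_tQ(\cdot\mid x_1,\dots,x_{t-1})$ has expected true log loss at most $L_\pi(\lambda)+\beta\|\lambda\|_1+1/(4m)$.

For a discrete prior, $-\ln Q_w(x)\le\inf_\lambda\{mL(\lambda)+\ln(1/w(\lambda))\}$. Lower bounds for mixtures therefore also apply to the two-part codes of Barron and Cover [1].

## 3 Bounding the Loss of Every Prior from Below

Our features are paths in trees whose branching grows very quickly. Each node is surrounded by *guards*, points that absorb the probability of a Gibbs distribution before it can favor one child enough to repay the cost of naming that child.

Fix integers $r,K\ge1$ and a power of two $\eta\le1/8$. Let $N_0=1$ and, for $k\ge1$,
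$$\rho_k=\frac{\eta2^{-k}}{N_{k-1}},\qquad b_k=2\rho_k^{-10},\qquad N_k=N_{k-1}b_k^3.$$
These are all powers of two. Take $r$ disjoint rooted trees of depth $K$. The children of each node of depth $k-1$ are identified with $\mathbb F^3$, where $\mathbb F$ is the field of order $b_k$. There is one feature for each way of choosing a root-to-leaf path in every tree.

The space $X$ is a union of cells, on each of which all features are constant.

- There are two *anchors* $o_0$ and $o_1$. Every feature is $0$ on $o_0$ and $1$ on $o_1$.
- Each non-root node is a cell. A feature is $1$ there exactly when one of its paths visits that node.
- Each internal node $v$ has two *guards* $(v,\phi,+)$ and $(v,\phi,-)$ for every affine map $\phi:\mathbb F^3\to\mathbb F$. A feature is $1$ on $(v,\phi,+)$ exactly when one of its paths visits a child $y$ of $v$ with $\phi(y)=0$. It takes the opposite value on $(v,\phi,-)$.

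Each anchor has $u$-mass $(1-\eta)/2$. The guards of the nodes of depth $k-1$ share mass $\eta2^{-k}$ equally, so the guards of one such node have total mass $\rho_k/r$. The node cells share the remaining mass $\eta2^{-K}$ equally. All masses are rational, so they are realized by the uniform distribution on a finite set. When describing samples, we identify each cell with one of its points.

Since $\rho_k\le1/16$, we have $1/\rho_{k+1}=16\rho_k^{-31}\le\rho_k^{-32}$. Hence
$$\ln n=r\ln N_K\le r\ln(1/\rho_{K+1})\le r\,32^K\ln(2/\eta).\tag{3}$$

**Lemma 1.** *These features have VC-dimension at most $3r$.*

*Proof.* A shattered set contains no anchor, so it suffices to show that it has at most three points from each tree. Complementing all values at a point does not affect shattering, so we treat negative guards as positive ones. Every point is then *attached* to an internal node $v$: there is an affine subspace $S$ of the children of $v$, possibly empty, such that a feature is $1$ at the point exactly when its path visits $S$.

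Take two points attached to distinct nodes $v,v'$ of one tree, named so that $v'$ is not an ancestor of $v$. Features equal to $1$ at the second point all visit $v'$. They therefore all miss $v$, or all visit the same child of $v$. In both cases they agree at the first point, so the pair is not shattered.

Now suppose that $j\ge2$ points attached to one node are shattered, with subspaces $S_1,\dots,S_j$. The pattern $(0,1)$ shows that $S_1\ne\mathbb F^3$. The patterns $(1,\dots,1,0)$ and $(1,\dots,1)$ show that $S_1,\ S_1\cap S_2,\ \dots,\ S_1\cap\dots\cap S_j$ are nonempty and strictly decreasing. Their dimensions are distinct members of $\{0,1,2\}$, so $j\le3$. ∎

For a weight vector $\lambda$, write $\xi=\xi_\lambda$ and $\alpha=\xi(o_0)\xi(o_1)$. Since $q_\lambda$ is a distribution, $\xi(o_0)+\xi(o_1)\le2/(1-\eta)$. Thus
$$\xi(o_0),\ \xi(o_1)\le\frac2{1-\eta}\le\frac{16}7,\qquad\sqrt\alpha\le\frac1{1-\eta}\le\frac87.\tag{4}$$
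The next lemma says that a Gibbs distribution can favor the children of a node only at the expense of the anchors. The bounds do not depend on the depth, even though the guards of a deep node have very little mass.

**Lemma 2.** *Fix any $\lambda\in\mathbb R^n$ and one node of depth $k-1$ in each tree, where $1\le k\le K$. Let $y_1,\dots,y_r$ be independent uniformly random children of these nodes. Then*
$$\Big(\mathbb E\prod_{i}\xi(y_i)^{3/2}\Big)^{2/3}\le(e^5\alpha^{-2})^r,\qquad\mathbb E\prod_i\xi(y_i)^{-1}\le(e^5\alpha^{-3})^r.$$

*Proof.* Write $b=b_k$, $\rho=\rho_k$ and $\sigma=\sum_j\lambda_j$, so that $\alpha=e^\sigma/Z_\lambda^2$. Consider one of the nodes, $v$, and let $z_y=\lambda\cdot f(y)$ for its children. The value of $\lambda\cdot f$ is
$$V(\phi)=\sum_yz_y\mathbf 1[\phi(y)=0]$$
at $(v,\phi,+)$, and $\sigma-V(\phi)$ at $(v,\phi,-)$. For a uniformly random affine map $\phi$, the events $\phi(y)=0$ are pairwise independent and have probability $1/b$. Put $A=\mathbb E[e^V]\,\mathbb E[e^{-V}]$.

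If $V'$ is an independent copy of $V$, then
$$A=\mathbb E\cosh(V-V')\ge\operatorname{Var}V\ge\frac1{2b}\sum_yz_y^2.$$
So at most $2bA$ children have $|z_y|>1$.

Pairwise independence also gives $z_y=\mathbb E[V\mid\phi(y)=0]-\mathbb E[V\mid\phi(y)\ne0]$. By Jensen's inequality,
$$e^{z_y}\le\mathbb E[e^V\mid\phi(y)=0]\ \mathbb E[e^{-V}\mid\phi(y)\ne0]\le2bA.$$
The same argument applied to $-V$ bounds $e^{-z_y}$. Averaging over the $b^3$ children,
$$\mathbb E\,e^{3|z_y|/2}\le e^{3/2}+\frac{(2bA)^{5/2}}{b^3}=e^{3/2}+4(\rho\sqrt A)^5\le\big(e(1+\rho\sqrt A)^4\big)^{3/2}.\tag{5}$$

The probability that $q_\lambda$ assigns to the guards of $v$ is
$$\frac\rho r\cdot\frac{\mathbb E[e^V]+e^\sigma\mathbb E[e^{-V}]}{2Z_\lambda}\ge\frac\rho r\sqrt{A\alpha}.$$
These probabilities sum to at most one over the $r$ nodes, so the average of $\rho\sqrt A$ over these nodes is at most $\alpha^{-1/2}$. Independence, Eqs. (4) and (5), and the inequality of arithmetic and geometric means give
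$$\Big(\mathbb E\prod_ie^{3|z_{y_i}|/2}\Big)^{2/3}\le\big(e(1+\alpha^{-1/2})^4\big)^r\le\big(e(15/7)^4\alpha^{-2}\big)^r.$$
Both claims follow, because $\xi(y)=e^{z_y}\xi(o_0)$, $\ \xi(y)^{-1}=e^{-z_y}\xi(o_1)/\alpha$, and $e(15/7)^4(16/7)<e^5$. ∎

Given $B>0$ and a choice $P$ of paths, pick another choice $P'$ sharing no non-root node with $P$. Let $\lambda^P$ put weight $B/2$ on the feature of $P$ and $-B/2$ on that of $P'$. Then $\lambda^P\cdot f$ equals $B/2$ on the nodes of $P$, vanishes on the anchors, and is nowhere larger than $B/2$. In particular,
$$\|\lambda^P\|_1=B,\qquad Z_{\lambda^P}\le1+\eta e^{B/2}.\tag{6}$$

**Theorem 1.** *Let $r,K\ge1$ and $m\ge5rK$ be integers, and let $B>0$. There are $n$ binary features of VC-dimension at most $3r$, with*
$$\ln n\le r\,32^K\big(B+\ln(8m/r)\big),$$
*such that for every prior $w$ there are a sample of size $m$ and a vector $\lambda^*$ with $\|\lambda^*\|_1=B$ and*
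$$R(Q_w,\lambda^*)\ge rK(B/2-8).$$

*Proof.* Let $\eta$ be the largest power of two not exceeding $re^{-B}/(2m)$. Lemma 1 and Eq. (3) give the claims about the features.

Choose $P$ uniformly at random. Let the sample consist of the $rK$ non-root nodes of $P$, followed by $m-rK\ge4rK$ alternating anchors. Fix $\lambda$. Applying Lemma 2 conditionally at each depth, starting with the deepest, shows that the product of $\xi$ over the nodes has expectation at most $(e^5\alpha^{-2})^{rK}$. The first $4rK$ anchors contribute a factor $\alpha^{2rK}$. By Eq. (4), the other anchors contribute at most $2(1-\eta)^{-m}\le2e^r\le e^{2rK}$. So $\mathbb E\prod_t\xi_\lambda(x_t)\le e^{7rK}$ for every $\lambda$.

Integrating over $w$, we find a $P$ whose sample has $Q_w(x)\le e^{7rK}u^m(x)$. By Eq. (6), the same sample satisfies $\sum_t\ln\xi_{\lambda^P}(x_t)\ge rKB/2-r/2$. Take $\lambda^*=\lambda^P$. ∎

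We next turn to independent samples and the true log loss. The *posterior* is the measure whose density with respect to $w$ is proportional to $\prod_tq_\lambda(x_t)$.

**Theorem 2.** *Let $m\ge1$, $B>0$ and $0<\delta<1$. There are binary features of VC-dimension at most $3$ with the following property. For every prior, there are a target $\pi$ and a vector $\lambda^*$ with $\|\lambda^*\|_1=B$ such that, with probability at least $1-\delta$ over $m$ independent samples from $\pi$ and a draw $\lambda$ from the posterior,*
$$L_\pi(\lambda)\ge L_\pi(\lambda^*)+B/14-2.$$

*Proof.* Let $\epsilon=\delta/5$. Use the construction with $r=1$, $K=\lceil24m^2/\epsilon\rceil$ and $\eta\le\min\{1/8,e^{-B}\}$. For a path $P$ with non-root nodes $v_1,\dots,v_K$, let $\pi_P$ give probability $3/7$ to each anchor and $1/(7K)$ to each $v_k$. Call $\lambda$ *good* for $P$ if
$$L_{\pi_P}(0)-L_{\pi_P}(\lambda)=\frac1{7K}\ln\Big(\alpha^{3K}\prod_k\xi(v_k)\Big)\ge1.$$
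By Eq. (6), this difference is at least $B/14-1$ for $\lambda^P$. It therefore suffices to show that, for a uniformly random $P$, the posterior draw is good with probability at most $5\epsilon$.

Fix $\lambda$ and let $\kappa=e^{-2}\alpha$, which is at most $1/e$ by Eq. (4). Lemma 2 and Markov's inequality give
$$\Pr_P(\lambda\text{ is good})\le e^{-7K}\alpha^{3K}(e^5\alpha^{-2})^K=\kappa^K.$$

Generate the sample by first drawing, independently of $P$, a *pattern* that specifies an anchor or a depth for each position. Some depth is repeated with probability at most $m^2/K\le\epsilon$. Fix a pattern without repeated depths, so that $Y_\lambda=\prod_t\xi_\lambda(x_t)$ is a function of $P$.

Both bounds in Lemma 2 are at most $\kappa^{-3}$. By Eq. (4), so are the values of $\xi$ and $1/\xi$ at the anchors. Conditioning depth by depth,
$$(\mathbb E\,Y_\lambda^{3/2})^{2/3}\le\kappa^{-3m},\qquad\mathbb E\,Y_\lambda^{-1}\le\kappa^{-3m}.$$
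Put $a_\lambda=\epsilon\kappa^{3m}$. Markov's and Hölder's inequalities give
$$\Pr(Y_\lambda<a_\lambda)\le\epsilon,\qquad\mathbb E\big[Y_\lambda\mathbf 1[\lambda\text{ is good}]\big]\le\kappa^{K/3-3m}\le\epsilon a_\lambda,\tag{7}$$
where the last step uses $K\ge18m+6\ln(1/\epsilon)$.

Let $W=\int a_\lambda\,dw\in(0,1]$. By the first part of Eq. (7), the integral $\int a_\lambda\mathbf 1[Y_\lambda<a_\lambda]\,dw$ exceeds $W/2$ with probability at most $2\epsilon$. Outside this event $\int Y_\lambda\,dw\ge W/2$, and the posterior mass of the good vectors is at most
$$\frac2W\int Y_\lambda\mathbf 1[\lambda\text{ is good}]\,dw.$$
By the second part of Eq. (7), this has expectation at most $2\epsilon$. The three contributions total $5\epsilon$. ∎

For example, with $B=42$ the excess loss of a posterior draw is at least one. On the same features and target, Corollary 2 of [6] bounds the excess loss of regularized maxent by $O(\sqrt{\ln(2m/\delta)/m})$.

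## 4 A Sequential-update Prior and Upper Bound

Throughout this section, $d\le m$. We begin by decomposing the features at doubly exponential scales.

Let $J$ be the least integer $J\ge0$ with $\ln n\le d2^J$, so that $J+1=O(\Lambda)$. Fix a distribution $q$ and measure the distance between features by $q[|f-f'|]$. Haussler [10] proved that an $\varepsilon$-separated subset of a class of VC-dimension at most $d$ has at most $e(d+1)(2e/\varepsilon)^d$ members.

For $0\le k<J$, let $\mathcal F_k$ be a maximal $e^{-2^{k+1}}$-separated subset of $\mathcal F$, and let $\mathcal F_J=\mathcal F$. The *parent* of $f\in\mathcal F_k$ is a nearest member of $\mathcal F_{k-1}$ if $k\ge1$, and the zero function if $k=0$. The *links of level $k$* are the functions $\pm(f-\mathrm{parent}(f))$ with $f\in\mathcal F_k$. They take values in $\{-1,0,1\}$ and form a set $\mathcal H_k$ with
$$|\mathcal H_k|\le2|\mathcal F_k|\le e^{7d2^k},\qquad q[|h|]\le e^{1-2^k}\quad(h\in\mathcal H_k).\tag{8}$$
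Every feature, and its negative, is a sum of one link from each level.

Given $q$ and $s>0$, we define a random *move* $g$. If $s>1/6$, then $g=0$. Otherwise, let
$$\theta_k=\min\{2^{k-1},\,4^{k+1}s\},$$
and for each $k$ and each $h\in\mathcal H_k$ choose $g=\theta_kh$ with probability $e^{-9d2^k}$. By Eq. (8), these probabilities sum to less than $1/2$. With the remaining probability, choose $g=0$. The *cost* $c(g)$ is minus the logarithm of the probability of the move.

Adding $g$ to the exponent of a Gibbs distribution $q$ changes at most two weights and lowers $L$ by $\tilde\pi[g]-\ln q[e^g]$. The next lemma compares this gain with the cost, at an arbitrary exchange rate $\mu$.

**Lemma 3.** *For every $q$, $s>0$, $\mu\ge0$ and every sample, some move $g$ satisfies*
$$\tilde\pi[g]-\ln q[e^g]-\mu c(g)\ge s\Delta(\tilde\pi,q)-O\big(s^2+\mu d+\mu ds(J+1)\big).$$

*Proof.* If $s>1/6$, then $s\Delta(\tilde\pi,q)\le6s^2$ and $g=0$ works. Otherwise, let $G$ be the maximum of the left side over all moves. The zero move shows that $G\ge-\mu$.

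For $h\in\mathcal H_k$, Taylor's theorem and Eq. (8) give
$$\ln q[e^{\theta_kh}]-\theta_kq[h]\le\tfrac12\theta_k^2e^{\theta_k}q[|h|]\le8e\,s^2\,16^ke^{-2^{k-1}}\le C_0s^2$$
for an absolute constant $C_0$. By the definition of $G$,
$$\tilde\pi[h]-q[h]\le\frac{G+\mu+C_0s^2}{\theta_k}+9\mu d\,\frac{2^k}{\theta_k},$$
and the first numerator is nonnegative. Moreover,
$$\sum_{k=0}^J\frac1{\theta_k}\le4+\frac1{3s}\le\frac1s,\qquad\sum_{k=0}^J\frac{2^k}{\theta_k}\le2(J+1)+\frac1{2s}.$$
Summing over the links that make up $\pm f_j$ and multiplying by $s$, we obtain
$$s\Delta(\tilde\pi,q)\le G+\mu+C_0s^2+9\mu d\big(2s(J+1)+\tfrac12\big).\qquad∎$$

The procedure in Figure 1 does not look at the sample, so the law of its output is a prior. It recomputes the links under the current Gibbs distribution in every round.

> **Input:** features $\mathcal F$, sample size $m$, norm bound $B\ge\sqrt\gamma$
>
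> Let $\lambda_0=0$ and $T=\lceil B/\sqrt\gamma\,\rceil$.
>
> For $i=1,\dots,T$:
> - let $t_i=2/(i+1)$, $\ s_i=t_iB$ and $\bar\lambda_i=(1-t_i)\lambda_{i-1}$;
> - draw a move $g_i$ for $q=q_{\bar\lambda_i}$ and $s=s_i$;
> - obtain $\lambda_i$ by adding the weights of $g_i$ to $\bar\lambda_i$.
>
> **Output:** $\lambda_T$

**Fig. 1.** Drawing a weight vector from the sequential-update prior.

**Lemma 4.** *Let $w$ be the prior of Figure 1. For every sample and every $\lambda^*$ with $\|\lambda^*\|_1\le B$,*
$$R(Q_w,\lambda^*)\le mB\cdot O\big(\sqrt\gamma+\gamma(J+1)\ln(3B/\sqrt\gamma)\big).$$

*Proof.* We exhibit one good run. Let $\Gamma_i=L(\lambda_i)-L(\lambda^*)$. The gradient inequality at $\bar\lambda_i$, followed by convexity, gives
$$L(\bar\lambda_i)-s_i\Delta(\tilde\pi,q_{\bar\lambda_i})\le L(\bar\lambda_i+t_i\lambda^*)\le L(\lambda^*)+(1-t_i)\Gamma_{i-1}.$$
Choose $g_i$ by Lemma 3 with $\mu_i=T(T+1)/(i(i+1)m)$. Then
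$$\Gamma_i+\mu_ic(g_i)\le(1-t_i)\Gamma_{i-1}+O\big(s_i^2+\mu_id+\mu_ids_i(J+1)\big).$$
Multiply by $i(i+1)/(T(T+1))$ and sum over $i$. Since $i(i+1)(1-t_i)=(i-1)i$, the terms $\Gamma_i$ telescope. Using $i(i+1)s_i^2\le4B^2$ and $\sum_is_i\le2B\ln(T+1)$, we get
$$\Gamma_T+\frac1m\sum_ic(g_i)\le O\Big(\frac{B^2}T+\gamma T+\gamma B(J+1)\ln(T+1)\Big).$$
This run has probability $\exp(-\sum_ic(g_i))$, so the left side is at least $R(Q_w,\lambda^*)/m$. The lemma follows from $B/\sqrt\gamma\le T$ and $T+1\le3B/\sqrt\gamma$. ∎

The following lemma removes the need to know $B$.

**Lemma 5.** *Let $\psi\ge\sqrt\gamma$ be a nondecreasing function. Suppose that for each $B\ge\sqrt\gamma$ there is a predictor $Q_B$ with $R(Q_B,\lambda)\le mB\psi(B)$ for all samples and all $\|\lambda\|_1\le B$. Then*
$$Q=\tfrac45u^m+\tfrac1{10}\sum_{i\ge0}2^{-i}Q_{2^i\sqrt\gamma}$$
*satisfies $R(Q,\lambda)\le\frac14+9m\|\lambda\|_1\psi(2\|\lambda\|_1+2)$ for all samples and all $\lambda$.*

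*Proof.* If $\|\lambda\|_1\ge\sqrt\gamma$, take the least $i$ with $B=2^i\sqrt\gamma\ge\|\lambda\|_1$. Since $\ln(10\cdot2^i)\le3\cdot2^id=3mB\sqrt\gamma$,
$$R(Q,\lambda)\le4mB\psi(B)\le8m\|\lambda\|_1\psi(2\|\lambda\|_1).\tag{9}$$

Now let $\|\lambda\|_1<\sqrt\gamma$, and put $D=\Delta(\tilde\pi,u)$. By convexity, $L(0)-L(\lambda)\le\|\lambda\|_1D$. If $D\le9\psi(2)$, the component $\frac45u^m$ suffices, since $\ln(5/4)<1/4$.

Otherwise, let $\lambda'$ put weight $\pm\sqrt\gamma$, with the appropriate sign, on a feature achieving $D$. Hoeffding's lemma gives $L(0)-L(\lambda')\ge\sqrt\gamma D-\gamma/8$. Applying Eq. (9) to $\lambda'$,
$$\frac1m\ln\frac{Q(x)}{u^m(x)}\ge\sqrt\gamma\,\big(D-9\psi(2)\big)\ge\|\lambda\|_1\big(D-9\psi(2)\big).$$
Hence $R(Q,\lambda)\le9m\|\lambda\|_1\psi(2)$. ∎

Lemma 4 still has an extra logarithm multiplying $J$. To remove it, we show that the fine scales either contain a single link good enough to beat every comparison vector, or can be ignored altogether.

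**Theorem 3.** *For any $n$ binary features of VC-dimension at most $d$ and any $m\ge d$, there is a prior $w$ such that, for every sample of size $m$ and every $\lambda$,*
$$R(Q_w,\lambda)\le\frac14+\|\lambda\|_1\cdot O\Big(\sqrt{dm}+d\ln\Big(2+\frac{\ln n}d\Big)+d\ln^2(2+\|\lambda\|_1)\Big).$$

*Proof.* The predictor in Lemma 5 is a mixture whenever each $Q_B$ is. So it suffices to find, for each $B\ge\sqrt\gamma$, a mixture with regret at most
$$mB\cdot O\big(\sqrt\gamma+\gamma\Lambda+\gamma\ln^2(2+B)\big)\tag{10}$$
to every $\lambda$ with $\|\lambda\|_1\le B$.

Let $\ell$ be the least integer with $2^\ell\ge4(B+1)/\sqrt\gamma$. Then $\ell\ge2$ and $\ln(3B/\sqrt\gamma)\le\ell$. Since $\gamma\ln^2(1/\gamma)=O(\sqrt\gamma)$,
$$\gamma\ell^2=O\big(\sqrt\gamma+\gamma\ln^2(2+B)\big).\tag{11}$$
If $J<\ell$, Lemma 4 gives Eq. (10). Assume $J\ge\ell$, and form the sets $\mathcal F_k$ and $\mathcal H_k$ with $q=u$.

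We use two priors. The first gives probability $e^{-9d2^k}$ to the Gibbs distribution with exponent $2^{k-1}h$, for each $\ell\le k\le J$ and $h\in\mathcal H_k$, and puts its remaining mass at zero. The second is the prior of Figure 1 for the subclass $\mathcal F_{\ell-1}$. Mixing them equally costs at most $\ln2\le mB\sqrt\gamma$. Fix a sample and a vector $\lambda$ with $\|\lambda\|_1\le B$.

*Case 1: some $h\in\mathcal H_k$ with $k\ge\ell$ has $\tilde\pi[h]\ge18\gamma+(B+1)2^{1-k}$.* By Eq. (8), $u[e^{2^{k-1}h}]\le1+e^{1-2^{k-1}}\le e$. The Gibbs distribution with exponent $2^{k-1}h$ therefore has empirical log loss at most $L(0)-9\gamma2^k-B$. Accounting for its prior probability, the first mixture has total loss at most $m(L(0)-B)\le mL(\lambda)$.

*Case 2: there is no such link.* For each feature $f$, let $f'$ be its ancestor in $\mathcal F_{\ell-1}$. Summing over the levels $\ell,\dots,J$ gives
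$$|\tilde\pi[f-f']|\le18\gamma J+\sqrt\gamma,\qquad u[|f-f'|]\le e^{2-2^\ell}\le e^{-B}\sqrt\gamma,$$
where the last step uses $2^\ell\ge B+2+1/\sqrt\gamma$.

Obtain $\lambda'$ from $\lambda$ by transferring the weight of each $f$ to $f'$. Then $\|\lambda'\|_1\le B$, so $q_{\lambda'}\le e^Bu$. By Jensen's inequality,
$$\ln(Z_{\lambda'}/Z_\lambda)\le q_{\lambda'}[\lambda'\cdot f-\lambda\cdot f]\le B\sqrt\gamma.$$
Thus $L(\lambda')\le L(\lambda)+B(18\gamma J+2\sqrt\gamma)$.

By Eq. (8), $\ln|\mathcal F_{\ell-1}|\le d2^{\ell+2}$. Lemma 4, applied to this subclass, bounds the regret of the second mixture to $\lambda'$ by $mB\cdot O(\sqrt\gamma+\gamma\ell^2)$. Together with Eq. (11), this proves Eq. (10). ∎

## 5 The Optimal Amount of Regularization

We first show that the dependence on $n$ is caused by the prior, and not by the absence of an independence assumption. The proof averages a plug-in predictor over the orderings of the sample and then applies standard uniform convergence.

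**Theorem 4.** *For any binary features of VC-dimension at most $d$ and any $m\ge d$, there is a predictor $Q$ with $R(Q,\lambda)\le\frac14+O(\|\lambda\|_1\sqrt{dm})$ for all samples and all $\lambda$.*

*Proof.* Fix $B$. Consider the predictor that uses $u$ in round one and $q_{\hat\lambda_t}$ in each round $t\ge2$, where $\hat\lambda_t$ minimizes the loss on the first $t-1$ points subject to $\|\hat\lambda_t\|_1\le B$. Let $Q_B(x)$ be the average probability it assigns to the $m!$ reorderings of $x$. This is a distribution on $X^m$. By Jensen's inequality, $-\ln Q_B(x)$ is at most the expected total loss on a random reordering.

Let $\|\lambda\|_1\le B$. Round one has loss $L(0)\le L(\lambda)+B$. For $t\ge2$, let $p_t$ and $p_t'$ be the empirical distributions of the first $t-1$ points and of the remaining points. By Eq. (1), the expected loss in round $t$ is
$$\mathbb E\,L_{p'_t}(\hat\lambda_t)\le\mathbb E\,L_{p_t}(\lambda)+B\,\mathbb E\,\Delta(p_t,p'_t)=L(\lambda)+B\,\mathbb E\,\Delta(p_t,p'_t).$$

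The empirical distribution $p$ of $k$ independent draws from $\tilde\pi$ satisfies $\mathbb E\,\Delta(p,\tilde\pi)=O(\sqrt{d/k})$ [5]. This also holds for draws without replacement, because sampling without replacement does not increase the expectation of a convex function of the sum of the sampled vectors (Hoeffding's comparison; see [15, Appendix A.1]). Hence
$$\mathbb E\,\Delta(p_t,p_t')=O\Big(\sqrt{d/(t-1)}+\sqrt{d/(m-t+1)}\Big).$$
Summing over $t$ gives $R(Q_B,\lambda)\le O(B\sqrt{dm})$. Now apply Lemma 5. ∎

Let $\beta_{\rm prior}(m,d,n)$ be the infimum of the $\beta$ such that, for every finite $X$ and every class of at most $n$ binary features of VC-dimension at most $d$, some mixture attains $\beta$ in the sense of Eq. (2). Define $\beta_{\rm any}(m,d,n)$ in the same way, allowing all predictors.

**Corollary 1.** *For $3\le d\le m$ and $n\ge2^d$,*
$$\beta_{\rm any}=\Theta\Big(\sqrt{\frac dm}\Big),\qquad\beta_{\rm prior}=\Theta\Big(\min\Big\{1,\ \sqrt{\frac dm}+\frac dm\ln\Big(2+\frac{\ln n}d\Big)\Big\}\Big).$$

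*Proof.* Let $M=m/d$. The upper bounds follow from Theorems 3 and 4, from $\ln^2(2+M)=O(\sqrt M)$, and from the fact that $u^m$ attains $\beta=1$.

For the lower bound on $\beta_{\rm any}$, take $X=\{1,\dots,d\}\times\{-1,1\}$, with a feature $f_\tau(i,y)=\mathbf 1[y=\tau_i]$ for each $\tau\in\{-1,1\}^d$. Draw the sample from $u^m$, and let $S_i$ be the sum of the second coordinates of the points with first coordinate $i$. Then $\mathbb E S_i^2=M$ and $\mathbb E S_i^4\le4M^2$, so $\mathbb E|S_i|\ge\sqrt M/2$ by Hölder's inequality.

Let $\lambda$ put weight $\theta=M^{-1/2}$ on a feature whose signs agree with those of the $S_i$. Then
$$\mathbb E\sum_t\ln\xi_\lambda(x_t)=\frac\theta2\sum_i\mathbb E|S_i|-m\ln\cosh\frac\theta2\ge\frac d4-\frac d8=\frac d8.$$
Every predictor has $\mathbb E\ln(Q(x)/u^m(x))\le0$. Attaining $\beta$ therefore requires $m\beta\theta+1/4\ge d/8$, which for $d\ge3$ gives $\beta\ge M^{-1/2}/24$.

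This also proves the lower bound on $\beta_{\rm prior}$ when $M<32$ or $\Lambda<10\sqrt M$. In the remaining case, apply Theorem 1 with
$$B=32,\qquad r=\lfloor d/3\rfloor\ge d/5,\qquad K=\lfloor\min\{M/2,\Lambda/7\}\rfloor\ge1.$$
Then $5rK\le m$ and $B\le m/d$. Both $32^K$ and $32+\ln(40M)$ are at most $e^{\Lambda/2}$, and $\ln n\ge d$ in this case. So the logarithm of the number of features is at most $(d/3)e^\Lambda=(2d+\ln n)/3\le\ln n$. A mixture attaining $\beta$ on these features must satisfy $32m\beta+1/4\ge8rK$. Therefore $\beta=\Omega(\min\{1,\Lambda/M\})$. ∎
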